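\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\FF{{\mathcal F}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stochastic iterations for smooth nonexpansive maps]{Stochastic fixed-point iterations for smooth nonexpansive maps: Sharp stepsize conditions and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much the stochastic Krasnoselskii--Mann iteration gains when the nonexpansive map is smooth, the norm of $\RR^d$ being arbitrary. For maps of H\"older regularity $r\in(1,3]$, martingale noise of bounded variance, and nonincreasing stepsizes with infinite sum, almost sure convergence is guaranteed if and only if $\sum_n\alpha_n^{(2r+1)/(r+1)}<\infty$. The best worst-case rate for the expected residual of the last iterate is $n^{-r/(4r+2)}$. The gain stops at the third derivative: the condition $\sum_n\alpha_n^{7/4}<\infty$ and the rate $n^{-3/14}$ cannot be improved even for real analytic maps. The main tool is an inequality of independent interest. In every finite dimensional norm, a composition of $n$ nonexpansive maps with uniformly bounded third derivatives has a second derivative of order at most $\sqrt n$.
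\end{abstract}

\maketitle

\section{Introduction}
Let $\|\cdot\|$ be an arbitrary norm on $\RR^d$, and let $T:\RR^d\to\RR^d$ be a nonexpansive map with $\fix(T)\neq\emptyset$. When $T$ is only observed through noise, the simplest way to look for a fixed point is to choose $x_0\in\RR^d$ and run the stochastic Krasnoselskii--Mann iteration
\begin{equation}\label{skm}\tag{\textsc{skm}}
(\forall\,n\geq 1)\quad x_n=(1-\alpha_n)\,x_{n-1}+\alpha_n\,(Tx_{n-1}+U_n),
\end{equation}
with deterministic stepsizes $\alpha_n\in(0,1)$ and a noise $U_n$ adapted to a filtration $(\FF_n)_{n\geq0}$.

For martingale noise of bounded variance, Bravo and Cominetti \cite{BC} proved that the iterates converge almost surely when $\alpha_n=1/(n+1)^a$ with $\frac23<a\leq1$. They also showed that suitable stepsizes give $\EE\|x_n-Tx_n\|=O(n^{-1/6})$. In a Euclidean norm the whole Robbins--Monro range $\frac12<a\leq1$ is admissible, and the rate is $n^{-1/4}$ up to logarithms.

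The analysis in \cite{BC} uses no regularity of $T$ beyond its Lipschitz constant. Yet many maps that are nonexpansive for a non-Euclidean norm are very smooth, such as the log-sum-exp operators of entropy regularized dynamic programming. A smooth map is locally almost affine, and affine maps transmit centered noise without bias, so one might expect enough smoothness to close the gap with the Euclidean case. This leads to the question studied here: \emph{how much does \eqref{skm} gain from the smoothness of $T$?}

\subsection{Our contribution}
We show that smoothness helps up to the third derivative and no further, so that the gap is never closed. We work with the assumptions
\begin{align}
&\textstyle\bar\alpha\triangleq\sup_n\alpha_n<1\quad\text{and}\quad\sum_{n}\alpha_n=\infty,\label{H0}\tag{$\textsc{h}_0$}\\
&\EE(U_n\,|\,\FF_{n-1})=0\quad\text{and}\quad\theta_n^2\triangleq\EE\|U_n\|^2<\infty\quad\text{for all }n\geq1.\label{H1}\tag{$\textsc{h}_1$}
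\end{align}
Smoothness is measured by a H\"older exponent $r>1$, where $r=2$ means that $DT$ is Lipschitz and $r=3$ that $D^2T$ is Lipschitz. The table summarizes the situation for bounded variances. The three middle rows are new, and each of their entries is sharp.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
setting & a.s.\ convergence & rate of $\EE\|x_n-Tx_n\|$\\\hline
any norm, no smoothness \cite{BC} & $a>2/3$ & $n^{-1/6}$\\\hline
any norm, $1<r\leq3$ & $a>\frac{r+1}{2r+1}$ & $n^{-r/(4r+2)}$\\
any norm, $r=2$ & $a>3/5$ & $n^{-1/5}$\\
any norm, $3\leq r\leq\infty$ & $a>4/7$ & $n^{-3/14}$\\\hline
Euclidean norm & $a>1/2$ & $n^{-1/4}$ up to logarithms
\end{tabular}
\end{center}

\medskip
\noindent{\bf\em Upper bounds:}
\begin{itemize}
\item Theorem \ref{thm:comp} bounds the second derivative of a composition of nonexpansive maps. For $n$ maps with $r=3$ it gives the order $\sqrt n$, where the chain rule gives $n$.
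\item Theorem \ref{thm:as} establishes almost sure convergence to a fixed point, allowing the variances to grow.
\item Theorems \ref{thm:const} and \ref{thm:power} bound the expected residual of the last iterate for constant stepsizes and for stepsizes of power form.
\end{itemize}

\noindent{\bf\em Lower bounds:}
\begin{itemize}
\item Theorem \ref{thm:div} shows that the stepsize condition is necessary. In particular, the analytic map $(Tx)_i=\bar x+\tanh(x_i-\bar x)$ on $(\RR^3,\|\cdot\|_\infty)$, where $\bar x$ is the mean of the coordinates, has unbounded iterates under a suitable bounded noise for every $a\leq\frac47$.
\item Theorem \ref{thm:low} shows that no choice of stepsizes improves the rates in the table.
\end{itemize}

The exponents have a simple heuristic explanation. If the restoring force at distance $\rho$ from $\fix(T)$ is $\rho^r$, the noise keeps the iterates at a distance with $\rho^{r+1}\approx\alpha_n$. A force of the same size $\rho^r\approx\alpha_n^{r/(r+1)}$ may then push them along $\fix(T)$. Nonexpansivity prevents a smooth map from having a quadratic restoring force, but it allows a cubic one.

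\subsection{Some notation}
For $r=k+\beta$ with $k\geq1$ an integer and $0<\beta\leq1$, let $[F]_r$ be the least constant $L$ such that $\|D^kF(x)-D^kF(y)\|\leq L\|x-y\|^\beta$ for all $x,y$. Multilinear maps carry their operator norms. We call $F$ \emph{$r$-smooth} if $[F]_r<\infty$, and \emph{$\infty$-smooth} if this holds for all $r>1$. For nonexpansive maps, the usual interpolation inequalities show that these classes decrease with $r$. Our upper bounds assume
\begin{equation}\label{H2}\tag{$\textsc{h}_2$}
[T]_r\leq L<\infty\quad\text{for some }r\in(1,3].
\end{equation}
We fix $\mu\geq1$ such that every square integrable martingale difference sequence satisfies
\begin{equation}\label{eq:type}
\textstyle\EE\|\sum_kZ_k\|^2\leq\mu^2\sum_k\EE\|Z_k\|^2.
\end{equation}
By John's theorem one can always take $\mu=\sqrt d$. Finally, $D_0=\dist(x_0,\fix(T))$.

\subsection{Related work}
The closest work is \cite{BC}. It subtracts an averaged noise from the iterates and applies the bound of Bravo, Cominetti and Pavez-Sign\'e \cite{BCP} for inexact iterations. We rely on the same bound, and for $r\leq2$ our argument refines that subtraction by transporting the noise with the Jacobians of $T$. Blaser and Zhang \cite{BZ} extended the approach of \cite{BC} to Markovian noise. We know of no earlier result that uses the smoothness of $T$ to improve the exponents $\frac23$ and $\frac16$ in arbitrary norms.

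The Euclidean case is well understood. Almost sure results under weak assumptions on the noise are given in \cite{CCP,NNNM}, and last-iterate bounds in \cite{CCP,TCS}. The latter two papers compare the iterates with restarted noiseless trajectories, as we do, but their estimates depend on the inner product. Slow rotations are a standard source of lower bounds (see \cite{TCS}) and are one ingredient of Theorem \ref{thm:low}. Better oracle complexities are available for other algorithms that use anchoring or minibatches \cite{BCo,Sh}. Our lower bounds concern \eqref{skm} only.

For strict contractions, smoothness is known to reduce the stationary bias with a constant stepsize from order $\sqrt\alpha$ to order $\alpha$; see Zhang and Xie \cite{ZX} and their references. For nonexpansive maps the corresponding drift turns out to stop at $\alpha^{3/4}$. The ODE method \cite{Be} does not detect such a slow motion along a continuum of equilibria.

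Theorem \ref{thm:comp} can be seen as a version for compositions of Glaeser's inequality $|g'|^2\leq2g\sup|g''|$ for nonnegative functions \cite{Gl}. Its proof borrows the extremal norms of Rota and Strang \cite{RS}, the Binet--Legendre ellipsoid (see \cite{MT}), the classical computation showing that Euclidean Killing fields are affine, and an induction on the rank in the spirit of Simon's factorization forests \cite{Si}.

\subsection{Structure of the paper}
Section \S\ref{sec:gen} contains the convergence theorem and a general error bound, which Section \S\ref{sec:bv} specializes to bounded variances. Section \S\ref{sec:low} proves the matching lower bounds. Section \S\ref{sec:inf} gives explicit constants for the infinity norm. The composition inequality is proved in Appendix \ref{app}.

\section{Almost sure convergence and error bounds}\label{sec:gen}
We introduce the nonexpansive maps that describe the iteration without noise,
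\[
F_k=(1-\alpha_k)I+\alpha_kT,\qquad S_{m,n}=F_n\circ\cdots\circ F_{m+1},\qquad S_{n,n}=I,
\]
and we set $\tau_n=\sum_{k=1}^n\alpha_k(1-\alpha_k)$ and $\sigma(y)=\min\{1,1/\sqrt{\pi y}\}$, with $\sigma(0)=1$. The analysis rests on two deterministic estimates. The first one is known.

\begin{theorem}[\cite{BCP,BC}]\label{thm:bcp}
If $z_0=x_0$ and $z_k=F_kz_{k-1}+f_k$ for $k\geq1$, then
\begin{equation}\label{eq:bcp}
\|z_n-Tz_n\|\leq2D_0\,\sigma(\tau_n)+3\sum_{k=1}^n\|f_k\|\,\sigma(\tau_n-\tau_k).
\end{equation}
If $f_k\equiv0$ and $\tau_n\to\infty$, then $z_n$ converges to a fixed point of $T$.
\end{theorem}
\begin{proof}
We may take $f_k=0$ for $k>n$. Then \cite[Theorem 1.1 and Proposition 2.6]{BCP} bound the residual by $\kappa\,\sigma(\tau_n)+2\sum_{k\leq n}\|f_k\|\sigma(\tau_n-\tau_k)$ with $\kappa=2D_0+\sum_{k\leq n}\|f_k\|$. This gives \eqref{eq:bcp} since $\sigma$ is nonincreasing. The last claim is part of \cite[Theorem 2.1]{BC}.
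\end{proof}

The second estimate is new.

\begin{theorem}\label{thm:comp}
There is a constant $K$, depending only on $d$, such that for every norm on $\RR^d$, every $r\in(2,3]$, and all $r$-smooth nonexpansive maps $G_1,\ldots,G_n$,
\begin{equation}\label{eq:comp}
\sup_{x}\|D^2(G_n\circ\cdots\circ G_1)(x)\|\leq K\Big(\sum_{j=1}^n[G_j]_r\Big)^{1/(r-1)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{remark}
The inequality fails for every $r>3$, already for $G=\tanh$ on $\RR$. Indeed, $\sqrt n\,G^n(x/\sqrt n)$ converges to $x/\sqrt{1+2x^2/3}$, which is not affine. Hence $\sup|(G^n)''|\geq c\sqrt n$ for some $c>0$.
\end{remark}

From now on we set $K=1$ if $r\leq2$. If $r>2$, then $K\geq1$ is any constant for which \eqref{eq:comp} holds in the given norm.

\subsection{Tracking the noiseless iteration}
For $0\leq m\leq n$ we define
\[
\Delta_{m,n}=\|x_n-S_{m,n}x_m\|,\qquad t_{m,n}=\sum_{k=m+1}^n\alpha_k,\qquad\nu_{m,n}^2=\mu^2\sum_{k=m+1}^n\alpha_k^2\theta_k^2.
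\]
Nonexpansivity gives $\Delta_{m,n}\leq\Delta_{m,k}+\Delta_{k,n}$ for $m\leq k\leq n$.

\begin{proposition}\label{prop:track}
Under \eqref{H1} and \eqref{H2}, with $t=t_{m,n}$ and $\nu=\nu_{m,n}$, we have
\begin{equation}\label{eq:track}
\EE\Delta_{m,n}\leq3K\Big(\nu+(Lt)^{\frac1{r+1}}\,\nu^{\frac{2r}{r+1}}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Note that $[F_k]_r\leq L\alpha_k$. We first show that
\begin{equation}\label{eq:short}
Lt\,\nu^{r-1}\leq1\quad\Longrightarrow\quad\EE\Delta_{m,n}\leq2K\nu.
\end{equation}

\noindent\underline{\sc Case $r\leq2$}. Let $y_k=S_{m,k}x_m$, and define $\eta_m=0$ and $\eta_k=DF_k(y_{k-1})\eta_{k-1}+\alpha_kU_k$. The matrices $DF_k(y_{k-1})$ are $\FF_m$-measurable with norm at most 1, so \eqref{eq:type} gives $\EE\|\eta_k\|^2\leq\nu^2$ for $m\leq k\leq n$. Moreover,
\begin{align*}
x_k-y_k-\eta_k={}&\big[F_kx_{k-1}-F_k(y_{k-1}+\eta_{k-1})\big]\\
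&+\big[F_k(y_{k-1}+\eta_{k-1})-F_ky_{k-1}-DF_k(y_{k-1})\eta_{k-1}\big].
\end{align*}
The two brackets have norms at most $\|x_{k-1}-y_{k-1}-\eta_{k-1}\|$ and $L\alpha_k\|\eta_{k-1}\|^r$. Hence $\Delta_{m,n}\leq\|\eta_n\|+L\sum_k\alpha_k\|\eta_{k-1}\|^r$, and Jensen's inequality yields $\EE\Delta_{m,n}\leq\nu+Lt\nu^r\leq2\nu$.

\smallskip
\noindent\underline{\sc Case $r>2$}. The point $\tilde x_k=F_kx_{k-1}$ is $\FF_{k-1}$-measurable. Telescoping as in Alekseev's formula \cite{Al}, we get
\[
x_n-S_{m,n}x_m=\sum_{k=m+1}^n\big[S_{k,n}(\tilde x_k+\alpha_kU_k)-S_{k,n}(\tilde x_k)\big].
\]
By Theorem \ref{thm:comp}, the $k$-th term differs from the martingale difference $\alpha_kDS_{k,n}(\tilde x_k)U_k$ by at most $K(Lt)^{1/(r-1)}\alpha_k^2\|U_k\|^2$. Therefore $\EE\Delta_{m,n}\leq\nu+K(Lt)^{1/(r-1)}\nu^2\leq2K\nu$.

\smallskip
To deduce \eqref{eq:track}, scan the steps $m+1,\ldots,n$ and close a block as soon as its own parameters $t_j,\nu_j$ satisfy $Lt_j\nu_j^{r-1}>1$. The implication \eqref{eq:short} applies to a closed block deprived of its last step $k$, and $\EE\Delta_{k-1,k}\leq\alpha_k\theta_k\leq\nu_j$. Such a block thus contributes at most
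\[
3K\nu_j\leq3K(Lt_j)^{\frac1{r+1}}(\nu_j^2)^{\frac r{r+1}}.
\]
By H\"older's inequality these terms add up to at most $3K(Lt)^{\frac1{r+1}}(\nu^2)^{\frac r{r+1}}$. The steps left after the last closed block contribute at most $2K\nu$.
\end{proof}

\subsection{Convergence of the iterates}
Our condition on the stepsizes and variances is
\begin{equation}\label{H3}\tag{$\textsc{h}_3$}
\textstyle\sum_n\alpha_n\,\varepsilon_n^{r/(r+1)}<\infty\quad\text{for some nonincreasing sequence }\varepsilon_n\geq\alpha_n\theta_n^2.
\end{equation}
For bounded variances and nonincreasing stepsizes it holds whenever $\sum_n\alpha_n^{(2r+1)/(r+1)}<\infty$.

\begin{theorem}\label{thm:as}
Under \eqref{H0}, \eqref{H1}, \eqref{H2} and \eqref{H3}, the iterates of \eqref{skm} have almost surely a limit in $\fix(T)$.
\end{theorem}
\begin{proof}
\underline{\em Summable errors}. Let $n_j$ be the first index with $t_{0,n_j}\geq2^j$, so that $2^{j-1}\leq t_{n_j,n_{j+1}}\leq2^{j+1}$ for $j\geq1$. Since $\varepsilon_n$ is nonincreasing, \eqref{H3} gives $\sum_j2^j\varepsilon_{n_j}^{r/(r+1)}<\infty$. In particular
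\[
\nu_{n_j,n_{j+1}}^2\leq\mu^22^{j+1}\varepsilon_{n_j}=O(2^{-j/r}),
\]
and so $\sum_k\alpha_k^2\theta_k^2<\infty$. The right-hand side $b_j$ of \eqref{eq:track} for the pair $(n_j,n_{j+1})$ is $O\big(2^{-j/(2r)}+2^j\varepsilon_{n_j}^{r/(r+1)}\big)$. Hence $\beta_j\triangleq\sum_{i\geq j}b_i\to0$.

\smallskip
\noindent\underline{\em The candidate limit}. By Theorem \ref{thm:bcp}, $S_{k,\infty}=\lim_nS_{k,n}$ exists and is a nonexpansive retraction onto $\fix(T)$. Let $p_k=S_{k,\infty}x_k$, and let $N\geq n_j$ be a bounded stopping time. The noise $U_k\one_{\{k\leq N\}}$ satisfies \eqref{H1} with variances at most $\theta_k^2$, and its iterates equal $S_{N,n}x_N$ for $n\geq N$. Proposition \ref{prop:track} therefore gives $\EE\|S_{N,n_i}x_N-S_{n_j,n_i}x_{n_j}\|\leq\beta_j$ for all large $i$. By Fatou's lemma, $\EE\|p_N-p_{n_j}\|\leq\beta_j$. Taking for $N$ a truncated exit time, we obtain
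\[
\textstyle\PP\big(\sup_{k\geq n_j}\|p_k-p_{n_j}\|>\delta\big)\leq\beta_j/\delta\qquad(\forall\,\delta>0).
\]
Thus $p_k$ converges almost surely to some $x^*\in\fix(T)$. Also $\sum_i\Delta_{n_i,n_{i+1}}<\infty$ almost surely, and $\limsup_i\|x_{n_i}-p_{n_j}\|\leq\sum_{i\geq j}\Delta_{n_i,n_{i+1}}$. It follows that $x_{n_i}\to x^*$.

\smallskip
\noindent\underline{\em The full sequence}. The martingale $M_n=\sum_{k\leq n}\alpha_kU_k$ is bounded in $L^2$ and converges almost surely. Since $\|F_nx-v-F_n(x-v)\|\leq2\alpha_n\|v\|$, an induction on $n$ applied to $x_n-(M_n-M_k)$ gives
\begin{equation}\label{eq:crude}
\textstyle\Delta_{k,n}\leq(1+2t_{k,n})\sup_{i\geq k}\|M_i-M_k\|.
\end{equation}
Fix a sample path on which all the above limits exist, and let $0<\delta<\frac13$. If $\|x-x^*\|\leq1$, then $z=S_{k,n}x$ lies in the same ball and $\|z-Tz\|\leq2\sigma((1-\bar\alpha)t_{k,n})$ by \eqref{eq:bcp}. Furthermore, $\|z-S_{k,\infty}x\|=\|z-S_{n,\infty}z\|\leq2\dist(z,\fix(T))$. By compactness of the ball there is $H>0$ such that $\|S_{k,n}x-S_{k,\infty}x\|\leq\delta$ whenever $\|x-x^*\|\leq1$ and $t_{k,n}\geq H$.

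For all large $k$ we have $\|p_k-x^*\|\leq\delta$, and \eqref{eq:crude} gives $\Delta_{k,n}\leq\delta$ as long as $t_{k,n}\leq H+1$. Suppose that $\|x_k-x^*\|\leq3\delta$ for such a $k$, and let $k'$ be the first index with $t_{k,k'}\geq H$. Then $\|x_n-x^*\|\leq4\delta$ for $k\leq n\leq k'$, and
\[
\|x_{k'}-x^*\|\leq\Delta_{k,k'}+\|S_{k,k'}x_k-p_k\|+\|p_k-x^*\|\leq3\delta.
\]
Starting from a large $k=n_i$ and repeating this argument, we get $\limsup_n\|x_n-x^*\|\leq4\delta$.
\end{proof}

\subsection{Error bounds}
The tracking estimate turns into a bound for the residuals as follows.

\begin{proposition}\label{prop:grid}
For every grid $0=m_0<m_1<\cdots<m_J=n$ we have
\begin{equation}\label{eq:grid}
\EE\|x_n-Tx_n\|\leq2D_0\,\sigma(\tau_n)+3\sum_{j=1}^J\sigma(\tau_n-\tau_{m_j})\,\EE\Delta_{m_{j-1},m_j}.
\end{equation}
\end{proposition}
\begin{proof}
Let $z_k=x_k$ on the grid and $z_k=F_kz_{k-1}$ elsewhere. In \eqref{eq:bcp} we then have $\|f_{m_j}\|=\Delta_{m_{j-1},m_j}$, and $f_k=0$ off the grid. It remains to take expectations.
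\end{proof}

\section{The case of bounded variances}\label{sec:bv}
Throughout this section we assume \eqref{H1}, \eqref{H2} and $\sup_n\theta_n\leq\theta<\infty$. We write
\[
a_r=\frac{r+1}{2r+1}.
\]

\subsection{Constant stepsizes over a fixed horizon}

\begin{theorem}\label{thm:const}
If $\alpha_k\equiv\alpha\leq\frac12$, then
\[
\EE\|x_n-Tx_n\|\leq\frac{2D_0}{\sqrt{\alpha n}}+31K\,L^{\frac1{r+1}}(\mu^2\theta^2\alpha)^{\frac r{r+1}}\sqrt{\alpha n}+9K\mu\theta\sqrt\alpha\,\log_2(4n).
\]
In particular, for a given horizon $n$ the choice $\alpha=\frac12n^{-a_r}$ yields
\[
\EE\|x_n-Tx_n\|\leq C\,n^{-r/(4r+2)},
\]
where $C$ depends only on $D_0,K,L,\mu,\theta$ and $r$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\mu^2\theta^2\alpha$ and $\delta=L^{1/(r+1)}\varepsilon^{r/(r+1)}$. We use \eqref{eq:grid} with the grid formed by $0$, $n$, and the points $n-2^i$ with $1\leq2^i<n$. Note that $\sigma(\tau_n-\tau_{n-k})\leq1/\sqrt{\alpha k}$. The block ending at $n-2^i$ has at most $2^i$ steps, so by \eqref{eq:track} its term in the sum is at most
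\[
\frac{3K\big(\sqrt{\varepsilon\alpha2^i}+\delta\alpha2^i\big)}{\sqrt{\alpha2^i}}=3K\big(\sqrt\varepsilon+\delta\sqrt{\alpha2^i}\big).
\]
There are at most $1+\log_2n$ such blocks, and $\sum_i2^{i/2}\leq(2+\sqrt2)\sqrt n$. The last block is a single step and contributes at most $\alpha\theta\leq\sqrt\varepsilon$. Adding these terms gives the result.
\end{proof}

\subsection{Stepsizes of power form}

\begin{theorem}\label{thm:power}
Let $\alpha_n=1/(n+1)^a$. If $a_r<a\leq1$, the iterates converge almost surely to a fixed point. Moreover,
\[
\EE\|x_n-Tx_n\|=\begin{cases}
O\big(n^{\frac{1-a}2-\frac{ar}{r+1}}\big)&\text{if }\frac12\leq a<a_r,\\[0.5ex]
O\big(n^{-\frac r{4r+2}}\ln n\big)&\text{if }a=a_r,\\[0.5ex]
O\big(n^{-\frac{1-a}2}\big)&\text{if }a_r<a<1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The first claim follows from Theorem \ref{thm:as}. For the rates, let $m=\lfloor n/2\rfloor$. We use the grid formed by $0,m,n$, the powers $2^i<m$, and the points $n-2^i>m$.

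Beyond $m$ all stepsizes are comparable to $n^{-a}$. As in the previous proof, these blocks contribute
\[
O\big(n^{-a/2}\ln n+n^{-(1-a)/2}\,n^{1-a/a_r}\big).
\]
For the other blocks, and for the first term of \eqref{eq:grid}, the factor $\sigma$ is $O(n^{-(1-a)/2})$. The block starting at $2^i$ has $t=O(2^{i(1-a)})$ and $\nu^2=O(2^{i(1-2a)})$, so \eqref{eq:track} bounds its expected error by $O(2^{i(1/2-a)}+2^{i(1-a/a_r)})$. The sum over $2^i<m$ is $O(n^{1-a/a_r})$, $O(\ln n)$ or $O(1)$ in the three respective cases.
\end{proof}

For $a=\frac12$, where the bound of \cite{BC} does not tend to zero, the rate is $n^{-(r-1)/(4r+4)}$.

\section{Sharpness of the conditions and rates}\label{sec:low}

\subsection{Divergence of the iterates}
We begin by showing that the noise keeps a scalar process away from a degenerate equilibrium.

\begin{lemma}\label{lem:rad}
Let $r>1$, and let $\alpha_n\in(0,1)$ be nonincreasing with $A_n\triangleq\sum_{k\leq n}\alpha_k^{(2r+1)/(r+1)}\to\infty$. Let $G$ be a continuous function with $0\leq G(s)\leq\min\{s,s^r\}$ for $s\geq0$, and let $\xi_n$ be an $\FF_n$-measurable uniform sign independent of $\FF_{n-1}$. If an adapted process satisfies $R_0=0$ and
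\[
R_n\geq|R_{n-1}-\alpha_nG(R_{n-1})+\alpha_n\xi_n|,
\]
then $R_n+\sum_{k\leq n}\alpha_kR_{k-1}^r\to\infty$ almost surely.
\end{lemma}
\begin{proof}
Let $\rho_0=1$, $\rho_n=\alpha_n^{1/(r+1)}\geq\alpha_n$, and $\psi_n(u)=\sqrt{u^2+\rho_n^2}$. The function $\psi_n$ is even, convex and 1-Lipschitz, with $\psi_n''\geq1/(12\rho_n)$ on $[-2\rho_n,2\rho_n]$. Put $w_n=R_{n-1}-\alpha_nG(R_{n-1})\in[0,R_{n-1}]$. Since $\alpha_n^2/\rho_n=\alpha_n\rho_n^r$, we get
\begin{align*}
\psi_n(R_n)&\geq\psi_n(w_n)+\alpha_n\xi_n\psi_n'(w_n)+\tfrac1{24}\alpha_n\rho_n^r\,\one_{\{R_{n-1}\leq\rho_n\}}\\
&\geq\psi_{n-1}(R_{n-1})-(\rho_{n-1}-\rho_n)-\alpha_nR_{n-1}^r+\alpha_n\xi_n\psi_n'(w_n)+\tfrac1{24}\alpha_n(\rho_n^r-R_{n-1}^r).
\end{align*}
Summing and using $\psi_n(R_n)\leq R_n+\rho_n$, we obtain
\[
R_n+2\sum_{k\leq n}\alpha_kR_{k-1}^r\geq\frac{A_n}{24}+\sum_{k\leq n}\alpha_k\xi_k\psi_k'(w_k).
\]
The last sum is a martingale whose squared increments are at most $\alpha_k^2\leq A_k-A_{k-1}$. As $\sum_k\alpha_k^2/A_k^2<\infty$, it is $o(A_n)$ almost surely by Kronecker's lemma.
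\end{proof}

\begin{theorem}\label{thm:div}
Let $\alpha_n\in(0,1)$ be nonincreasing and $x_0=0$.
\begin{itemize}
\item[(a)] For each $r>1$ there are an $r$-smooth nonexpansive map on $(\RR^2,\|\cdot\|_\infty)$ with fixed points, and a bounded centered i.i.d.\ noise, such that the iterates are almost surely unbounded whenever $\sum_n\alpha_n^{(2r+1)/(r+1)}=\infty$.
\item[(b)] The map $(Tx)_i=\bar x+\tanh(x_i-\bar x)$ on $(\RR^3,\|\cdot\|_\infty)$ is nonexpansive, real analytic and $\infty$-smooth, with $\fix(T)=\RR\one$. If $\sum_n\alpha_n^{7/4}=\infty$, there is a noise satisfying \eqref{H1} and $\|U_n\|_\infty\leq5$ for which the iterates are almost surely unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\xi_n,\xi_n'$ be independent uniform signs.

(a) Define $g(s)=0$ for $s\leq0$ and $g(s)=\int_0^s\frac{u^{r-1}}{1+u^{r-1}}\,du$ for $s>0$, and take
\[
T(y,z)=\big(y+g(z-y),\;z+g(y-z)\big),\qquad U_n=\xi_n\,(\tfrac12,-\tfrac12).
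\]
This map is $r$-smooth and fixes the diagonal. Its Jacobian is a stochastic matrix, so it is nonexpansive. Write $x_n=(y_n,z_n)$. The process $R_n=|y_n-z_n|$ satisfies the hypotheses of Lemma \ref{lem:rad} with $G=g$, after reversing the sign of $\xi_n$ when $y_{n-1}<z_{n-1}$. On the other hand $y_n+z_n=\sum_{k\leq n}\alpha_kg(R_{k-1})$, and $g(s)/s^r$ is bounded away from zero on bounded subsets of $(0,\infty)$. Along a bounded trajectory both $R_n$ and $\sum_{k\leq n}\alpha_kR_{k-1}^r$ would thus be bounded, and this has probability zero.

(b) The $i$-th row of $DT(x)$ is a convex combination of $\frac13\one$ and the unit vector $e_i$, so $T$ is nonexpansive. The other properties of $T$ are clear. Let $v_i=3e_i-\one$, so that $v_1+v_2+v_3=0$. A direct computation gives, for $c\in\RR$ and $R\geq0$,
\[
T(c\one+Rv_i)=(c-h(R))\one+(R-G(R))v_i,
\]
where
\[
G(R)=R-\frac{\tanh R+\tanh2R}3,\qquad h(R)=\frac{2\tanh R-\tanh2R}3=\frac{2\tanh^3R}{3(1+\tanh^2R)}.
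\]
From $0\leq s-\tanh s\leq s^3/3$ for $s\geq0$ we get $0\leq G(R)\leq\min\{R,R^3\}$.

We keep the iterates on the three half-planes $\RR\one+\RR_+v_i$ by a discrete analogue of Walsh's Brownian motion \cite{Wa}. Suppose that $x_{n-1}=c_{n-1}\one+R_{n-1}v_i$, and let $j,k$ be the other two indices. We set
\[
u_n=R_{n-1}-\alpha_nG(R_{n-1})+\alpha_n\xi_n,\qquad U_n=\xi_nv_i+\xi_n'\,\frac{\max\{-u_n,0\}}{\alpha_n}\,(v_j-v_k).
\]
This noise is conditionally centered, and $\|U_n\|_\infty\leq5$ because $u_n\geq-\alpha_n$. Let $c_n=c_{n-1}-\alpha_nh(R_{n-1})$. Then $x_n-c_n\one$ equals $u_nv_i$ if $u_n\geq0$, and equals $2|u_n|v_j$ or $2|u_n|v_k$ otherwise. Hence $R_n\geq|u_n|$, and Lemma \ref{lem:rad} applies with $r=3$. Since $c_n=-\sum_{l\leq n}\alpha_lh(R_{l-1})$ and $h(s)/s^3$ is bounded away from zero on bounded subsets of $(0,\infty)$, we conclude as in (a).
\end{proof}

Together with Theorem \ref{thm:as}, this gives an exact criterion.

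\begin{corollary}\label{cor:iff}
Let $\alpha_n$ be nonincreasing and satisfy \eqref{H0}. Let $r\in(1,\infty]$ and $s=\min\{r,3\}$. The following are equivalent.
\begin{itemize}
\item[(i)] The iteration \eqref{skm} converges almost surely for every finite dimensional normed space, every $r$-smooth nonexpansive map with a fixed point, every initial point, and every noise satisfying \eqref{H1} with bounded variances.
\item[(ii)] $\sum_n\alpha_n^{(2s+1)/(s+1)}<\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
The noise in Theorem \ref{thm:div}(b) depends on the current iterate, as \eqref{H1} allows. By part (a), Corollary \ref{cor:iff} remains true for i.i.d.\ noise when $r\leq3$, and no finite $r$ restores the whole range $a>\frac12$ for such noise. We do not determine the exact threshold for i.i.d.\ noise when $r>3$.
\end{remark}

\subsection{A lower bound for arbitrary stepsizes}
To obtain a large residual, we let the drift created by the noise resonate with a slow rotation. We equip $\CC^2=\RR^4$ with the norm $\|(w,y)\|=|w|+|y|$, and for $r\in(1,3]$ we define
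\[
T_\omega(w,y)=\big(e^{i\omega}f(w),\;e^{3i\omega}(y+h(w))\big),\quad f(w)=\frac w{1+|w|^{r-1}},\quad h(w)=\frac{|w|^{r-3}\,w^3}{3(1+|w|^{r-1})},
\]
with $h(0)=0$. Let $b=|w|^{r-1}$. In polar coordinates, the singular values of $Df(w)$ are $\frac1{1+b}$ and $\frac{|1-(r-2)b|}{(1+b)^2}$, and those of $Dh(w)$ are $\frac b{1+b}$ and $\frac{b(r+b)}{3(1+b)^2}$. In each pair the first value is the larger one, and these two values add up to 1. Hence $T_\omega$ is nonexpansive, and it fixes the origin.

The derivatives of order $k\geq1$ of $w-f(w)$ and $h(w)$ are $O(|w|^{r-k})$ for $0<|w|\leq1$ and bounded for $|w|\geq1$. Thus $[T_\omega]_r$ is finite, and it does not depend on $\omega$. For $r=3$ the map is rational, and each of its derivatives is bounded uniformly in $\omega$.

\begin{theorem}\label{thm:low}
For each $r\in(1,3]$ there is $c>0$ such that the following holds for all large $n$, with $T=T_\omega$ and $\omega=(2n)^{-r/(4r+2)}$. For any stepsizes $\alpha_1,\ldots,\alpha_n\in(0,1]$, there are an initial point with $\|x_0\|\leq1$ and a noise satisfying \eqref{H1} with $\theta_k\leq1$, such that
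\[
\EE\|x_n-Tx_n\|\geq c\,n^{-r/(4r+2)}.
\]
In particular, the worst-case rate $n^{-3/14}$ cannot be improved for real analytic $\infty$-smooth maps.
\end{theorem}
\begin{proof}
Let $\rho=(2n)^{-1/(2r+1)}$ and $t_*=\rho^{-r}=\omega^{-2}$. All constants below depend only on $r$. We write $x_k=(w_k,y_k)$ and use a noise that acts only on $w$. Then
\begin{equation}\label{eq:y}
y_k=\lambda_ky_{k-1}+\alpha_ke^{3i\omega}h(w_{k-1}),\qquad\lambda_k=1-\alpha_k+\alpha_ke^{3i\omega},
\end{equation}
where $|\lambda_k|\geq1-5\alpha_k\omega^2$ and $\arg\lambda_k=3\omega\alpha_k(1+O(\omega^2))$. Consequently, whenever $t_{k,n}\leq t_*+1$,
\begin{equation}\label{eq:lam}
|\lambda_{k+1}\cdots\lambda_n|\geq c_1>0,\qquad\arg(\lambda_{k+1}\cdots\lambda_n)=3\omega t_{k,n}+O(\omega).
\end{equation}
The second component of the residual gives
\begin{equation}\label{eq:res}
\|x_n-Tx_n\|\geq2\omega|y_n|-|w_n|^r.
\end{equation}
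If $t_{0,n}\leq t_*$, we take $x_0=(0,1)$ and no noise, and the residual is at least $2c_1\omega$. Otherwise we choose $m$ with $t_*\leq t_{m,n}\leq t_*+1$. We take $x_0=0$ and no noise up to step $m$, so that $x_m=0$.

\smallskip
\noindent\underline{\em The noise}. Call a step $k>m$ \emph{long} if $\alpha_k\geq\rho^{r+1}$. Since $n\rho^{r+1}=t_*/2$, the long stepsizes add up to at least $t_*/2$. The noiseless update of $w_{k-1}$ is $\tilde w_k=\gamma_kw_{k-1}$, where
\[
\gamma_k=1-\alpha_k+\frac{\alpha_ke^{i\omega}}{1+b_{k-1}},\qquad b_{k-1}=|w_{k-1}|^{r-1}.
\]
If $k$ is long and $|\tilde w_k|\leq\rho/2$, then with probability $\alpha_k\rho^{r-1}$ we perform a \emph{jump}: we draw $w_k$ among the three cube roots of $\rho^3e^{3i\omega t_{m,k}}$, with mean $\tilde w_k$. This is possible because their triangle contains the disk $\{|w|\leq\rho/2\}$. In all other cases $w_k=\tilde w_k$. The noise $U_k=((w_k-\tilde w_k)/\alpha_k,0)$ is conditionally centered. Its conditional variance is at most $\rho^{r+1}/\alpha_k\leq1$ on long steps and is zero otherwise. Moreover $|w_k|\leq\rho$ for all $k$, and
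\begin{equation}\label{eq:gam}
1-\alpha_k(b_{k-1}+\omega^2)\leq|\gamma_k|\leq e^{-\alpha_kb_{k-1}/2},\qquad\arg\gamma_k=\omega\alpha_k\big(1+O(b_{k-1}+\omega^2)\big).
\end{equation}

\noindent\underline{\em The phases}. Between jumps, \eqref{eq:gam} gives $1/b_k\geq1/b_{k-1}+(r-1)\alpha_k/2$. The sum of $\alpha_kb_{k-1}$ since the last jump is therefore $O(\ln t_*)$. Using \eqref{eq:gam} again, whenever $w_k\neq0$ we have
\[
\arg h(w_k)=3\omega t_{m,k}+O(\omega\ln t_*)\pmod{2\pi}.
\]
By \eqref{eq:y}, $y_n=\sum_{k>m}\alpha_ke^{3i\omega}h(w_{k-1})\lambda_{k+1}\cdots\lambda_n$. In view of \eqref{eq:lam}, all the nonzero terms of this sum have argument $3\omega t_{m,n}+O(\omega\ln t_*)$. Since $\omega\ln t_*\to0$, for large $n$ we get
\[
|y_n|\geq c_2W,\qquad W\triangleq\sum_{k=m+1}^n\alpha_k|w_{k-1}|^r.
\]

\noindent\underline{\em The amplitude}. By \eqref{eq:gam}, $|w_{k-1}|\geq|\tilde w_k|\geq|w_{k-1}|-\alpha_k|w_{k-1}|^r-\alpha_k\omega^2\rho$. On a long step,
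\[
\EE\big(|w_k|-|\tilde w_k|\;\big|\,\FF_{k-1}\big)\geq\tfrac12\alpha_k\rho^r\,\one_{\{|\tilde w_k|\leq\rho/2\}}\geq\tfrac12\alpha_k\rho^r-4\alpha_k|w_{k-1}|^r.
\]
Summing over $k$ gives $\rho\geq\EE|w_n|\geq\frac14-5\,\EE W-2\rho$, so $\EE W\geq\frac1{40}$ for large $n$. Now \eqref{eq:res} yields $\EE\|x_n-Tx_n\|\geq c_2\omega/20-\omega^2$, which proves the claim.
\end{proof}

The map in Theorem \ref{thm:low} depends on the horizon. The theorem thus concerns guarantees that are uniform over a class of maps, such as Theorem \ref{thm:const}.

\section{Some comments on the infinity norm}\label{sec:inf}
For $r\leq2$ the bound of Theorem \ref{thm:const} is explicit and depends on the dimension only through $\mu$. For $r>2$ it also involves $K$, whose growth with $d$ is not tracked in Appendix \ref{app}. For the infinity norm, an argument modeled on the Cram\'er--Rao inequality for Markov chains gives small constants.

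\begin{proposition}\label{prop:inf}
In $(\RR^d,\|\cdot\|_\infty)$, inequality \eqref{eq:comp} holds with $K=14/(3-r)$ for $2<r<3$, and with $K=8\sqrt d$ for $r=3$.
\end{proposition}
\begin{proof}
Let $p=r-1$, $\frac1p+\frac1q=1$ and $\ell_j=[G_j]_r$. Denote by $M_j$ and $Q_j$ the first and second derivatives of $G_j$ at $G_{j-1}\circ\cdots\circ G_1(x)$. For unit vectors $h,u$ we have
\[
D^2(G_n\circ\cdots\circ G_1)(x)(h,u)=\sum_jM_n\cdots M_{j+1}E_ju_{j-1},
\]
where $u_j=M_j\cdots M_1u$ and $E_j=Q_j(M_{j-1}\cdots M_1h,\cdot)$. Since $\|DG_j\|\leq1$ everywhere, Taylor's formula gives $\|M_j+\lambda E_j\|\leq1+\ell_j|\lambda|^p$ for all $\lambda\in\RR$.

Let $m$ and $e$ be the $a$-th rows of $M_j$ and $E_j$. We put $w=u_{j-1}$, $\bar w=m\cdot w$, and
\[
\textstyle\kappa_{j,a}=1-\|m\|_1,\qquad V_{j,a}=\sum_b|m_b|w_b^2-\bar w^2.
\]
We claim that
\begin{equation}\label{eq:row}
|e\cdot w|\leq2\ell_j^{1/p}\big(3\kappa_{j,a}^{1/q}+\Lambda V_{j,a}^{1/q}\big),
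\end{equation}
with $\Lambda=4/(3-r)$ if $r<3$ and $\Lambda=\sqrt d$ if $r=3$.

We drop the indices $j,a$. Changing the signs of some triples $(m_b,e_b,w_b)$, we may assume $m\geq0$. For $\lambda>0$, the inequalities $\|m\pm\lambda e\|_1\leq1+\ell\lambda^p$ give $\lambda|e\cdot\one|\leq\kappa+\ell\lambda^p$, and their average gives $\sum_b\max\{m_b,\lambda|e_b|\}\leq1+\ell\lambda^p$. Optimizing in $\lambda$ we obtain, for every set of indices $I$,
\[
\textstyle|e\cdot\one|\leq2\ell^{1/p}\kappa^{1/q},\qquad\sum_{b\in I}|e_b|\leq2\ell^{1/p}(m(I)+\kappa)^{1/q},
\]
where $m(I)=\sum_{b\in I}m_b$. With $I_s=\{b:|w_b-\bar w|>s\}$, it follows that
\[
|e\cdot w|\leq|e\cdot\one|+\int_0^2\sum_{b\in I_s}|e_b|\,ds\leq2\ell^{1/p}\Big(3\kappa^{1/q}+\int_0^2m(I_s)^{1/q}\,ds\Big).
\]
Now $\sum_bm_b(w_b-\bar w)^2\leq V$. If $r<3$ then $q>2$, and $m(I_s)\leq V/s^2$ bounds the last integral by $4V^{1/q}/(3-r)$. If $r=3$, the integral is at most $\sum_b\sqrt{m_b}\,|w_b-\bar w|\leq\sqrt{dV}$. This proves \eqref{eq:row}.

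Fix a coordinate $i$ and let $\pi_j$ be the $i$-th row of $|M_n|\cdots|M_{j+1}|$, with absolute values taken entrywise. Then $\|\pi_j\|_1\leq1$ and, with entrywise squares,
\[
\textstyle\sum_a\pi_j(a)\kappa_{j,a}=\|\pi_j\|_1-\|\pi_{j-1}\|_1,\qquad\sum_a\pi_j(a)V_{j,a}=\pi_{j-1}\cdot u_{j-1}^2-\pi_j\cdot u_j^2.
\]
Both expressions telescope in $j$ to a total of at most 1. Multiplying \eqref{eq:row} by $\pi_j(a)$, summing over $j,a$ and using H\"older's inequality, we bound the $i$-th coordinate of the second derivative by $(6+2\Lambda)(\sum_j\ell_j)^{1/p}$.
\end{proof}

For the infinity norm one can take $\mu=O(\sqrt{\ln d})$, by comparison with an $\ell_p$ norm with $p$ of order $\ln d$ (see \cite{Pi}). Hence, for fixed $D_0$, $L$, $\theta$ and $r<3$, the constant in Theorem \ref{thm:const} grows at most logarithmically with the dimension.

\begin{thebibliography}{99}
\bibitem{Al} V.~M. Alekseev, An estimate for the perturbations of the solutions of ordinary differential equations, \emph{Vestnik Moskov. Univ. Ser. I Mat. Meh.} 2 (1961), 28--36.
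\bibitem{Be} M. Bena\"im, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709 (1999), 1--68.
\bibitem{BZ} E. Blaser and S. Zhang, Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise, arXiv:2409.19546.
\bibitem{BC} M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds, \emph{SIAM J. Control Optim.} 62 (2024); arXiv:2208.04193.
\bibitem{BCP} M. Bravo, R. Cominetti and M. Pavez-Sign\'e, Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces, \emph{Math. Program.} 175 (2019), 241--262. Numbering as in arXiv:1705.09340.
\bibitem{BCo} M. Bravo and J.~P. Contreras, Stochastic Halpern iteration in normed spaces and applications to reinforcement learning, arXiv:2403.12338.
\bibitem{CCP} D. Cortild, C. Cartis and J. Peypouquet, Stochastic Krasnoselskii--Mann iterations: Convergence without uniformly bounded variance, arXiv:2604.22581.
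\bibitem{Gl} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963), 203--210.
\bibitem{MT} V.~S. Matveev and M. Troyanov, The Binet--Legendre metric in Finsler geometry, \emph{Geom. Topol.} 16 (2012), 2135--2170.
\bibitem{NNNM} H.~H. Nguyen, Q. Nguyen, A.~D. Nguyen and S.~T. Maguluri, Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size, arXiv:2602.10580.
\bibitem{Pi} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994), 1679--1706.
\bibitem{RS} G.-C. Rota and G. Strang, A note on the joint spectral radius, \emph{Indag. Math.} 22 (1960), 379--381.
\bibitem{Sh} Y. Shehu, Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations, arXiv:2610.00295.
\bibitem{Si} I. Simon, Factorization forests of finite height, \emph{Theoret. Comput. Sci.} 72 (1990), 65--94.
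\bibitem{TCS} R. Tamizholi, S. Chandak and R. Singh, Optimal last-iterate bounds for nonexpansive stochastic approximation, arXiv:2611.13846.
\bibitem{Wa} J.~B. Walsh, A diffusion with a discontinuous local time, \emph{Ast\'erisque} 52--53 (1978), 37--45.
\bibitem{ZX} Y. Zhang and Q. Xie, Steady-state convergence of stochastic approximation, arXiv:2609.14922.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:comp}}\label{app}
We reformulate the theorem as a subadditivity property of second order jets. We prove this property first when suitable Euclidean norms are available, then construct such norms for products with a spectral gap, and finally reach the general case by induction on the rank.

Let $p=r-1\in(1,2]$ and $\frac1p+\frac1q=1$. By John's theorem we may choose coordinates in which the Euclidean norm satisfies $|x|\leq\|x\|\leq\sqrt d\,|x|$.

\subsection{Jets and their cost}
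A \emph{jet} is a pair $J=(M,Q)$, where $M$ is a linear map of $\RR^d$ with $\|M\|\leq1$ and $Q:\RR^d\times\RR^d\to\RR^d$ is symmetric and bilinear. We write $Qh$ for the linear map $Q(h,\cdot)$. Jets are composed by the chain rule,
\[
(M',Q')\circ(M,Q)=\big(M'M,\;M'Q+Q'(M\cdot,M\cdot)\big).
\]
The \emph{cost} $c(J)$ is the least $c\geq0$ such that
\[
(\forall\,h\in\RR^d)\qquad\|M+Qh\|\leq1+c\,\|h\|^p.
\]
We only consider jets of finite cost. Taking $\|h\|=c^{-1/p}$, or $\|h\|\to\infty$ if $c=0$, gives
\begin{equation}\label{eq:Q}
\|Q\|\leq3\,c(J)^{1/p}.
\end{equation}
If $G$ is nonexpansive, then $\|DG(x+h)\|\leq1$, and Taylor's formula shows that $(DG(x),D^2G(x))$ has cost at most $[G]_r$. Theorem \ref{thm:comp} therefore follows from \eqref{eq:Q} and the next result.

\begin{proposition}\label{prop:sub}
There is a constant $C$, depending only on $d$, such that for all jets
\begin{equation}\label{eq:sub}
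c(J_n\circ\cdots\circ J_1)\leq C\sum_{j=1}^nc(J_j).
\end{equation}
\end{proposition}

The case of two jets is elementary:
\begin{equation}\label{eq:two}
c(J'\circ J)\leq11\,\big(c(J)+c(J')\big).
\end{equation}
Indeed, let $(\widehat M,\widehat Q)=J'\circ J$ and $s=(c(J)+c(J'))\|h\|^p$. Then
\[
\widehat M+\widehat Qh=(M'+Q'(Mh))(M+Qh)-(Q'(Mh))(Qh).
\]
By \eqref{eq:Q}, its norm is at most $e^s+9s^{2/p}\leq1+11s$ when $s\leq1$. When $s>1$ we simply use $\|\widehat Qh\|\leq6s^{1/p}\leq6s$.

In the next two lemmas, $J_j=(M_j,Q_j)$ for $1\leq j\leq n$ are jets with costs $\ell_j$, and $\ell=\sum_j\ell_j$. The letter $C$ denotes a large constant and $b\in(0,1)$ a small one. They may change from line to line, and depend only on $d$ and on the constant $A$ of the lemma.

\subsection{Products with adapted Euclidean norms}

\begin{lemma}\label{lem:euc}
Suppose that there are norms $|\cdot|_j$, $0\leq j\leq n$, induced by inner products $\langle\cdot,\cdot\rangle_j$, such that $A^{-1}\|x\|\leq|x|_j\leq A\|x\|$ and
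\begin{equation}\label{eq:adapt}
(\forall\,x,h\in\RR^d)\qquad|(M_j+Q_jh)x|_j\leq(1+A\ell_j\|h\|^p)\,|x|_{j-1}.
\end{equation}
Then $c(J_n\circ\cdots\circ J_1)\leq C\ell$.
\end{lemma}
\begin{proof}
\underline{\em A trilinear estimate}. Define
\[
\mathcal D_j(x)=|x|_{j-1}^2-|M_jx|_j^2,\qquad B_j(x,y,z)=\langle M_jx,Q_j(y,z)\rangle_j.
\]
By \eqref{eq:adapt} with $h=0$, the quadratic form $\mathcal D_j$ is nonnegative. Let $\|x\|\leq2$ and $\|h\|\leq1$, so that $\mathcal D_j(x)\leq4A^2$. Squaring \eqref{eq:adapt} at $\pm\lambda h$, for $\lambda>0$ with $\ell_j\lambda^p\leq4A^2$, gives
\[
2\lambda\,|B_j(x,h,x)|\leq\mathcal D_j(x)+C\ell_j\lambda^p.
\]
We choose $\ell_j\lambda^p=\mathcal D_j(x)$, passing to the limit if $\ell_j$ or $\mathcal D_j(x)$ vanishes, and obtain
\[
|B_j(x,h,x)|\leq C\ell_j^{1/p}\,\mathcal D_j(x)^{1/q}.
\]
Applying this to $x+y$ and $x-y$ bounds the form $\Theta(h;x,y)=B_j(x,h,y)+B_j(y,h,x)$. Since $Q_j$ is symmetric,
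\[
2B_j(x,y,z)=\Theta(y;x,z)+\Theta(z;x,y)-\Theta(x;y,z).
\]
Hence, for $\|x\|,\|y\|,\|z\|\leq1$,
\begin{equation}\label{eq:tri}
|B_j(x,y,z)|\leq C\ell_j^{1/p}\big(\mathcal D_j(x)+\mathcal D_j(y)+\mathcal D_j(z)\big)^{1/q}.
\end{equation}

\noindent\underline{\em An energy estimate}. On sequences $u=(u_0,\ldots,u_n)$ of vectors, consider the norm $N$ given by
\[
N(u)^2=\max_j\|u_j\|^2+\sum_{j=1}^n\mathcal D_j(u_{j-1}).
\]
Define a bilinear map $e=\Gamma(u,w)$ by $e_0=0$ and $e_j=M_je_{j-1}+Q_j(u_{j-1},w_{j-1})$. Then
\[
|e_j|_j^2-|e_{j-1}|_{j-1}^2+\mathcal D_j(e_{j-1})=2B_j(e_{j-1},u_{j-1},w_{j-1})+|Q_j(u_{j-1},w_{j-1})|_j^2.
\]
Suppose that $N(u)=N(w)=1$ and $e\neq0$. By \eqref{eq:tri} applied to $e/N(e),u,w$ and H\"older's inequality, the terms $|B_j|$ add up to at most $C\ell^{1/p}N(e)$. By \eqref{eq:Q} and $2/p\geq1$, the last terms add up to at most $C\ell^{2/p}$. Thus $N(e)^2\leq C\ell^{1/p}N(e)+C\ell^{2/p}$, and by homogeneity
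\begin{equation}\label{eq:bil}
N(\Gamma(u,w))\leq C\ell^{1/p}N(u)N(w).
\end{equation}

\noindent\underline{\em Conclusion}. For $x\in\RR^d$ let $\hat x_j=M_j\cdots M_1x$. The sum in $N(\hat x)$ telescopes, so $N(\hat x)\leq C\|x\|$. The composite jet $(M,Q)$ is given by $Mx=\hat x_n$ and $Q(h,x)=\Gamma(\hat h,\hat x)_n$. In particular $\|Q\|\leq C\ell^{1/p}$.

Let $s=\ell\|h\|^p$, and define $w_0=x$ and $w_j=(M_j+Q_j\hat h_{j-1})w_{j-1}$. The definition of the cost gives $\|w_n\|\leq e^s\|x\|$. Since $w=\hat x+\Gamma(\hat h,w)$, the estimate \eqref{eq:bil} yields $N(w)\leq2N(\hat x)$ when $s\leq b$. From
\[
w=\hat x+\Gamma(\hat h,\hat x)+\Gamma\big(\hat h,\Gamma(\hat h,w)\big)
\]
we then get $\|M+Qh\|\leq e^s+Cs^{2/p}\leq1+Cs$. When $s>b$ we have $\|Qh\|\leq Cs^{1/p}\leq Cs$, and the same bound holds.
\end{proof}

\subsection{Products with a spectral gap}

\begin{lemma}\label{lem:gap}
Let $0\leq k\leq d$. Suppose that there are linear maps $W_j:\RR^k\to\RR^d$ and $V_j:\RR^d\to\RR^k$, $0\leq j\leq n$, with Euclidean operator norms at most $A$, such that
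\begin{gather}
V_jW_j=I,\qquad M_jW_{j-1}=W_j,\qquad V_jM_j=V_{j-1},\label{eq:inv}\\
|M_jz|\leq\tfrac12|z|\qquad(\forall\,z\in\ker V_{j-1}).\label{eq:gap}
\end{gather}
Then $c(J_n\circ\cdots\circ J_1)\leq C\ell$.
\end{lemma}
\begin{proof}
We construct the norms required by Lemma \ref{lem:euc}. The map $P_j=I-W_jV_j$ is a projection onto $\ker V_j$, and $M_j$ sends $\ker V_{j-1}$ into $\ker V_j$. For arbitrary vectors $h_j$ we write
\[
E_j=Q_jh_j,\qquad s_j=\ell_j\|h_j\|^p,\qquad H_j=V_jE_jW_{j-1}.
\]
Then $\|M_j+E_j\|\leq1+s_j$ and $\|E_j\|\leq3s_j^{1/p}$. The latter is at most $3\sqrt{s_j}$ when $s_j\leq1$. If $k=0$, the first two steps below are void.

\smallskip
\noindent\underline{\em The compressed products are bounded}. We claim that there is a constant $C_0$ such that, for $i<j$ and $s=s_{i+1}+\cdots+s_j$,
\begin{equation}\label{eq:prod}
(\forall\,y\in\RR^k)\qquad|(I+H_j)\cdots(I+H_{i+1})y|\leq C_0e^{C_0s}|y|.
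\end{equation}
Suppose first that $s\leq b$. Starting from $y_i=y$ and $z_i=0$, define for $i<t\leq j$
\[
y_t=(I+H_t)y_{t-1},\qquad z_t=M_tz_{t-1}+P_tE_tW_{t-1}y_{t-1}\in\ker V_t.
\]
The vectors $u_t=W_ty_t+z_t$ satisfy $y_t=V_tu_t$ and
\[
u_t=(M_t+E_t)u_{t-1}-E_tz_{t-1}.
\]
Let $Y=\max_t|y_t|$. By \eqref{eq:gap} we have $|z_t|\leq\frac12|z_{t-1}|+CY\sqrt{s_t}$, so that $\sum_t|z_t|^2\leq CY^2s$. The Cauchy--Schwarz inequality gives $\sum_t\|E_tz_{t-1}\|\leq CYs$. Hence $\|u_t\|\leq e^s(\|u_i\|+CYs)$, and so $Y\leq C|y|+CYs$. For $b$ small this yields $Y\leq C|y|$.

In general, we cut the product greedily into at most $1+s/b$ groups. Each group is a possibly empty stretch with $\sum s_t\leq b$, followed by at most one factor, whose norm is at most $Ce^{s_t}$. Multiplying the bounds proves \eqref{eq:prod}.

\smallskip
\noindent\underline{\em Euclidean norms on $\RR^k$}. Define the norms
\[
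N_j(y)=\sup_{h_{j+1},\ldots,h_n}e^{-C_0(s_{j+1}+\cdots+s_n)}\,|(I+H_n)\cdots(I+H_{j+1})y|.
\]
They satisfy $|y|\leq N_j(y)\leq C_0|y|$. Replacing $h_j$ by $-h_j$ changes the sign of $H_j$ and preserves $s_j$, so their unit balls $\mathcal B_j$ satisfy
\begin{equation}\label{eq:incl}
(I\pm H_j)\,\mathcal B_{j-1}\subseteq e^{C_0s_j}\mathcal B_j.
\end{equation}
Let $v_j$ be the volume of $\mathcal B_j$, and set
\[
\Sigma_j=v_j\int_{\mathcal B_j}yy^\top dy,\qquad|y|_{(j)}^2=y^\top\Sigma_j^{-1}y.
\]
The norms $|\cdot|_{(j)}$ are uniformly equivalent to $|\cdot|$. We integrate $yy^\top$ over both sides of \eqref{eq:incl} with the plus sign, and compare volumes with the minus sign. In the order of symmetric matrices, this gives
\[
|\det(I+H_j)|\,(I+H_j)\frac{\Sigma_{j-1}}{v_{j-1}}(I+H_j)^\top\preceq e^{Cs_j}\frac{\Sigma_j}{v_j},\qquad|\det(I-H_j)|\,v_{j-1}\leq e^{Cs_j}v_j.
\]
Multiplying these two inequalities cancels the volumes. For $s_j\leq b$, the product of the determinants is $|\det(I-H_j^2)|\geq1-Cs_j\geq\frac12$. Therefore $(I+H_j)\Sigma_{j-1}(I+H_j)^\top\preceq(1+Cs_j)\Sigma_j$, which implies
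\begin{equation}\label{eq:k}
|(I+H_j)y|_{(j)}\leq(1+Cs_j)\,|y|_{(j-1)}\qquad\text{whenever }s_j\leq b.
\end{equation}

\noindent\underline{\em Euclidean norms on $\RR^d$}. Let $|x|_j^2=|V_jx|_{(j)}^2+|P_jx|^2$. These norms are uniformly equivalent to $\|\cdot\|$. Write $x=W_{j-1}y+z$ with $z\in\ker V_{j-1}$, and let $x'=(M_j+E_j)x$. Then
\[
V_jx'=(I+H_j)y+V_jE_jz,\qquad P_jx'=M_jz+P_jE_jx.
\]
For $s_j\leq b$, we deduce from \eqref{eq:gap}, \eqref{eq:k} and Young's inequality that
\[
|x'|_j^2\leq|y|_{(j-1)}^2+\tfrac14|z|^2+C\sqrt{s_j}\,|z|\,|x|_{j-1}+Cs_j|x|_{j-1}^2\leq(1+Cs_j)\,|x|_{j-1}^2.
\]
In particular $|M_jx|_j\leq|x|_{j-1}$. For $s_j>b$ we combine this with $\|E_j\|\leq Cs_j$. Thus \eqref{eq:adapt} holds with a constant depending only on $d$ and $A$, and Lemma \ref{lem:euc} applies.
\end{proof}

\subsection{Induction on the rank}

\begin{proof}[\rm\bf Proof of Proposition \ref{prop:sub}]
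Let $\varsigma_1\geq\cdots\geq\varsigma_d$ denote the Euclidean singular values, with $\varsigma_0=\infty$ and $\varsigma_{d+1}=0$. Consider the statement
\begin{itemize}
\item[$(\mathrm P_k)$] for each $\epsilon>0$, inequality \eqref{eq:sub} holds with a constant depending only on $d$ and $\epsilon$, for all products with $\varsigma_k(M_n\cdots M_1)\geq\epsilon$.
\end{itemize}
The statement $(\mathrm P_{d+1})$ is vacuous, and $(\mathrm P_0)$ is the proposition. We assume $(\mathrm P_{k+1})$ and prove $(\mathrm P_k)$.

Take a product with $\varsigma_k\geq\epsilon$, and a number $\eta>0$ to be chosen in terms of $d$ and $\epsilon$. Scan the jets starting from $J_1$, and close a block as soon as its linear part has $\varsigma_{k+1}<\eta$. Each closed block consists of a product that is empty or has $\varsigma_{k+1}\geq\eta$, followed by a single jet. The remainder after the last closed block is also empty or has $\varsigma_{k+1}\geq\eta$. By $(\mathrm P_{k+1})$ and \eqref{eq:two}, each closed block and the remainder satisfy \eqref{eq:sub} with a constant depending only on $d$ and $\eta$. Using \eqref{eq:two} once more for the remainder, it suffices to check that Lemma \ref{lem:gap} applies to the sequence of closed blocks, each viewed as one jet.

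Let $\overline M_1,\ldots,\overline M_m$ be their linear parts, and let $\overline M$ be that of the remainder (the identity if it is empty). The singular value decomposition provides maps $W$ and $V$, of Euclidean norms at most $1$ and $1/\epsilon$, with $V\overline M\,\overline M_m\cdots\overline M_1W=I$ on $\RR^k$. The maps
\[
W_j=\overline M_j\cdots\overline M_1W,\qquad V_j=V\overline M\,\overline M_m\cdots\overline M_{j+1}
\]
satisfy \eqref{eq:inv}. Every product of the $M_i$ has Euclidean norm at most $\sqrt d$. So $W_j$ and $V_j$ are bounded by $A=\sqrt d\max\{1,1/\epsilon\}$, which does not depend on $\eta$.

Suppose that \eqref{eq:gap} fails, so that $|\overline M_jz|>\frac12$ for some $z\in\ker V_{j-1}$ with $|z|=1$. The vectors $x=W_{j-1}y+tz$, with $y\in\RR^k$ and $t\in\RR$, form a space of dimension $k+1$. Their images $x'=\overline M_jx$ satisfy
\[
y=V_jx',\qquad t\,\overline M_jz=(I-W_jV_j)x'.
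\]
Hence $|x|\leq A|y|+|t|\leq(3A^2+2)|x'|$, and so $\varsigma_{k+1}(\overline M_j)\geq1/(3A^2+2)$. With the choice $\eta=1/(3A^2+2)$, this contradicts the definition of a closed block. Thus \eqref{eq:gap} holds, and Lemma \ref{lem:gap} yields $(\mathrm P_k)$.
\end{proof}

\end{document}
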